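# Pointwise Last-Iterate Convergence of Random Products of Conditional Expectations

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the iterates $E_t\cdots E_1f$, where the conditional expectations $E_1,E_2,\dots$ are drawn independently from an arbitrary distribution. For every $f\in L^p$ with $p>1$, we show that with probability one the iterates converge almost everywhere. Thus the convergence conjecture for products of conditional expectations, which fails for some orders, holds for almost every order. We view the product as a stochastic contraction process in the sense of Dereziński and Dong. The slack in their matrix recursion lets us replace the noise of the process by conditionally independent noise, which yields maximal and variational inequalities with universal constants.

## 1 Introduction

What happens to a random variable that is conditioned repeatedly on different σ-fields? Burkholder and Chow (1961) proved that, for two alternating σ-fields and $f\in L^2$, the iterates converge almost everywhere. Stein (1961) and Rota (1962) extended this to every $p>1$, and Ornstein (1968) showed that it fails for $p=1$. Three or more σ-fields proved much harder. Periodic orders were settled by Delyon and Delyon (1999) in $L^2$ and by Cohen (2007) in $L^p$.

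It was long conjectured that the iterates converge, in norm and almost everywhere, for any order drawn from a finite family (see Lan, Hu and Sun, 2019). Komisarski (2017) disproved this with a carefully designed order. This leaves the question of whether bad orders are exceptional. For norm convergence they are (Melo, da Cruz Neto and de Brito, 2022). For almost everywhere convergence the question has, to our knowledge, remained open, even for bounded $f$. The proofs for periodic orders rely on spectral properties of the powers of one operator, and a random product has no such structure.

Random products of projections also describe the Randomized Kaczmarz algorithm. To analyze its last iterate, Dereziński and Dong (2026a) introduced *stochastic contraction processes* and bounded their second moments by the recursion
$$N_{t+1}=N_t(I-2\bar M)+\|N_t\|\,\bar M. \tag{1}$$
Their results concern norms. We show that the same mechanism controls the iterates at individual points. (Appendix A discusses further related work.)

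**Our contributions.** Our main result is the following:

> *For any i.i.d. sequence of conditional expectations, drawn from a finite or infinite family, and any $f\in L^p$ with $p>1$, the iterates $E_t\cdots E_1f$ converge almost everywhere with probability one.*

The result holds for all independent positive semidefinite (psd) Markov operators with a common mean. It comes with a $q$-variation bound whose range of exponents is optimal up to one endpoint. We also prove a local version of this bound, which is a pointwise form of the $t^{-3/4}$ last-iterate rate.

**Overview of our techniques.** The process equals its mean plus a sum of martingale increments, each propagated by the mean operator. If the increments were independent, a chaining argument would control the whole trajectory (Lemma 5). The difficulty is that they depend on the past, and general martingale decoupling is unavailable for the supremum norm.

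In (1), the damping has coefficient 2, while the noise is fed back with coefficient 1. The process therefore remains stable if we skip a fraction of the updates and over-relax the others to compensate. The skipped updates are independent of this new process. We use them to write the original noise as an average of conditionally independent noises (Lemma 6), which settles $p=2$. For $p<2$, we iterate the comparison along a sequence of relaxation parameters.

## 2 Main Result and Its Implications

Throughout, $(X,\mu)$ is a standard probability space, functions are real, and random operators are strongly measurable. An operator $P$ on $L^2(\mu)$ is *symmetric Markov* if it is self-adjoint, preserves nonnegativity, and satisfies $P1=1$. Such an operator is given by a reversible Markov kernel and contracts every $L^p$. The first part of the next definition is that of Dereziński and Dong (2026a), with $L^2(\mu)$ in place of $\mathbb R^n$.

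**Definition 1.** Let $M_0,M_1,\dots$ be independent random self-adjoint operators with $0\preceq M_t\preceq I$ and a common mean $\bar M$. The sequence
$$\Delta_0=f,\qquad \Delta_{t+1}=(I-M_t)\Delta_t$$
is a **stochastic contraction process**. It is **of Markov type** if every $I-M_t$ is symmetric Markov.

Let $T=I-\bar M$, and let $\Pi$ be the orthogonal projection onto $\ker\bar M$. For a process of Markov type, both $T$ and the strong limit $\Pi=\lim_tT^t$ are symmetric Markov. The $q$-variation of a real sequence is
$$V_q(a)=\sup_{t_0<\dots<t_k}\Big(\sum_{i=1}^k|a_{t_i}-a_{t_{i-1}}|^q\Big)^{1/q}.$$
A sequence of finite $q$-variation converges. For sequences of functions, $V_q$ is taken pointwise. We write $\|\cdot\|_p$ for the norm of $L^p(\mu)$ and $\|g\|_N^2=\langle g,Ng\rangle$.

**Theorem 2.** *Let $1<p<\infty$ and $q>\max\{p,2\}$. Every stochastic contraction process of Markov type started at $f\in L^p$ satisfies*
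$$\mathbb E\,\big\|\sup_t|\Delta_t|\big\|_p^p+\mathbb E\,\big\|V_q(\Delta_t:t\ge0)\big\|_p^p\le C_{p,q}\|f\|_p^p.$$
*With probability one, $\Delta_t\to\Pi f$ both $\mu$-almost everywhere and in $L^p$.*

**Remark.** For deterministic $M_t=\bar M$, the maximal inequality is that of Stein (1961). The exceptional null event may depend on $f$, and in general it must (Section 3.3).

### 2.1 Key Example: Conditional Expectations in Random Order

A conditional expectation $E$ is a symmetric Markov orthogonal projection. Hence Theorem 2 applies to any i.i.d. sequence of them, with $M=I-E$. For a countable family sampled with positive probabilities, $\ker\bar M$ consists of the functions fixed by every member. This gives the following.

**Corollary 3.** *Let $(\mathcal F_i)$ be a finite or countable family of sub-σ-fields, each containing the null sets. Let $i_1,i_2,\dots$ be i.i.d. indices that take each value with positive probability. If $f\in L^p$ and $p>1$, then with probability one*
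$$E_{\mathcal F_{i_t}}\cdots E_{\mathcal F_{i_1}}f\ \longrightarrow\ E_{\bigcap_i\mathcal F_i}f\qquad\mu\text{-almost everywhere.}$$

For example, consider a random-scan Gibbs sampler for $\mu$ with initial density $f$. Given the scan, its density at time $t$ is such a product. If the sampler is ergodic and $f\in L^p$ with $p>1$, this density tends to 1 almost everywhere, for almost every scan. No spectral gap is needed.

### 2.2 Connections to Last-Iterate Rates

The variation over a late window is small, whatever the spectrum of $\bar M$.

**Theorem 4.** *For $q>2$ and integers $0\le u<w$, every stochastic contraction process of Markov type started at $f\in L^2$ satisfies*
$$\mathbb E\,\big\|V_q(\Delta_t:u\le t\le w)\big\|_2^2\le C_q\Big(\frac{w-u}{w}\Big)^{3/4}\|f\|_2^2.$$

When the $M_t$ are projections and $w=u+1$, the left side equals $\mathbb E\|\Delta_u\|_{\bar M}^2$, the quantity bounded by Dereziński and Dong (2026a). When $u=0$ and $w\to\infty$, we recover the case $p=2$ of Theorem 2.

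## 3 Convergence Analysis via Over-Relaxation

Fix $1<p\le2$, $q>2$ and a horizon $n\ge1$. Constants $C$ depend only on $p$ and $q$. For a random function $F$, put $\|F\|_{\mathbb L^p}=(\mathbb E\|F\|_p^p)^{1/p}$.

Let $U_0,U_1,\dots$ be independent uniform variables on $[0,1]$, independent of the $M_t$. For $\rho\in[1/2,1]$, define the over-relaxed process
$$M_t^\rho=\rho^{-1}\mathbf 1\{U_t\le\rho\}M_t,\qquad \Delta^\rho_0=f,\qquad \Delta^\rho_{t+1}=(I-M^\rho_t)\Delta^\rho_t,$$
and its square function
$$S_\rho=\Big(\sum_{t<n}\big(|M_t\Delta_t^\rho|^2+|\bar M\Delta_t^\rho|^2\big)\Big)^{1/2}.$$
Note that $\Delta^1=\Delta$, $\mathbb EM_t^\rho=\bar M$ and $\mathbb E\Delta_t^\rho=T^tf$.

For psd $N$ commuting with $\bar M$, the bound $M_tNM_t\preceq\|N\|M_t$ gives
$$\mathbb E\big[(I-M_t^\rho)N(I-M_t^\rho)\big]\preceq N(I-2\bar M)+\rho^{-1}\|N\|\bar M.$$
This is (1) with amplified feedback. Taking $N=I$, we get for $f\in L^2$
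$$\mathbb E\|\Delta_{t+1}^\rho\|_2^2\le\mathbb E\|\Delta_t^\rho\|_2^2-(2-\rho^{-1})\,\mathbb E\|\Delta_t^\rho\|_{\bar M}^2.$$
Sum over $t$ and use Jensen's inequality $\mathbb E\|\Delta_n^\rho\|_2^2\ge\|T^nf\|_2^2$. For $\rho\in[3/4,1]$, this yields
$$\|S_\rho\|_{\mathbb L^2}^2\le2\sum_{t<n}\mathbb E\|\Delta_t^\rho\|_{\bar M}^2\le3\,\langle f,(I-T^{2n})f\rangle. \tag{2}$$

It is convenient to treat even and odd times separately. For a finite sequence $a=(a_0,a_1,\dots)$, define the norms
$$|a|_q=V_q(0,a_0,a_1,\dots),\qquad [a]_q=|a^{\rm even}|_q+|a^{\rm odd}|_q.$$
Comparing each odd term with its predecessor, we obtain the second of the two bounds
$$\max_t|a_t|\le[a]_q,\qquad V_q(a)\le V_q(a^{\rm even})+2\Big(\sum_t|a_{t+1}-a_t|^2\Big)^{1/2}. \tag{3}$$

Let $\Lambda_sv=\big(\mathbf 1\{t>s\}\,T^{t-1-s}v\big)_{0\le t\le n}$ be the mean response to a perturbation $v$ inserted at step $s$. The following technical lemma is proved in Section 4.

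**Lemma 5 (Random sign bound).** *We have $\big\|[(T^tf)_{t\le n}]_q\big\|_p\le C\|f\|_p$. Moreover, for deterministic $v_0,\dots,v_{n-1}\in L^p$ and independent uniform signs $\sigma_s$,*
$$\mathbb E_\sigma\Big\|\Big[\sum_{s<n}\sigma_s\Lambda_sv_s\Big]_q\Big\|_p^p\le C\,\Big\|\Big(\sum_{s<n}v_s^2\Big)^{1/2}\Big\|_p^p.$$

The next lemma is the central step. It transfers this bound to the dependent noise of the process.

**Lemma 6 (Decoupling).** *For $1/2\le\rho'<\rho\le1$,*
$$\big\|[(\Delta_t^\rho-T^tf)_{t\le n}]_q\big\|_{\mathbb L^p}\le\frac{C}{\rho-\rho'}\,\|S_{\rho'}\|_{\mathbb L^p}.$$

*Proof.* Put $D_s=M_s^\rho-\bar M$. Unrolling $\Delta^\rho_{s+1}=(T-D_s)\Delta^\rho_s$ gives
$$(T^tf-\Delta_t^\rho)_{t\le n}=\sum_{s<n}\Lambda_sD_s\Delta_s^\rho.$$
Define
$$\chi_s=\frac{\rho}{\rho-\rho'}\mathbf 1\{\rho'<U_s\le\rho\}+\mathbf 1\{U_s>\rho\},\qquad \zeta_s=\chi_sD_s\Delta_s^{\rho'}.$$
We condition the $\zeta_s$ in two different ways.

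First, let $\mathcal G$ be generated by all the $M_t$ and all the indicators $\mathbf 1\{U_t\le\rho\}$. Given $\mathcal G$, the $U_t$ are independent, and
$$\mathbb E[M_t^{\rho'}\mid\mathcal G]=M_t^\rho,\qquad \mathbb E[\chi_t\mid\mathcal G]=1.$$
In the product $\zeta_s=\chi_sD_s(I-M_{s-1}^{\rho'})\cdots(I-M_0^{\rho'})f$, the factor $D_s$ is $\mathcal G$-measurable and each $U_t$ enters at most one other factor. Hence $\mathbb E[\zeta_s\mid\mathcal G]=D_s\Delta_s^\rho$, and so
$$(T^tf-\Delta_t^\rho)_{t\le n}=\mathbb E\Big[\sum_{s<n}\Lambda_s\zeta_s\,\Big|\,\mathcal G\Big]. \tag{4}$$

Second, let $\mathcal H$ be generated by all the pairs $(\mathbf 1\{U_t\le\rho'\},M_t^{\rho'})$. The entire trajectory $\Delta^{\rho'}$ is $\mathcal H$-measurable. Each generating pair is a function of $(U_t,M_t)$ alone, so the pairs $(U_t,M_t)$ remain independent given $\mathcal H$. Thus the $\zeta_s$ are conditionally independent.

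They are also conditionally centered. On $\{U_s\le\rho'\}$ we have $\chi_s=0$. On $\{U_s>\rho'\}$, the σ-field $\mathcal H$ reveals nothing further about $(U_s,M_s)$, so there
$$\mathbb E[\chi_sD_s\mid\mathcal H]=\frac{\mathbb E[\chi_sD_s]}{1-\rho'}=\frac{\mathbb ED_s}{1-\rho'}=0.$$
The middle equality follows by conditioning on $\mathcal G$.

Now apply Jensen's inequality to (4), symmetrize conditionally on $\mathcal H$, and use Lemma 5 with the $\zeta_s$ held fixed:
$$\big\|[(\Delta_t^\rho-T^tf)_{t\le n}]_q\big\|_{\mathbb L^p}\le2\,\Big\|\Big[\sum_s\sigma_s\Lambda_s\zeta_s\Big]_q\Big\|_{\mathbb L^p}\le C\,\Big\|\Big(\sum_s\zeta_s^2\Big)^{1/2}\Big\|_{\mathbb L^p}.$$
The claim follows because $|\zeta_s|\le(\rho-\rho')^{-1}\big(2|M_s\Delta_s^{\rho'}|+|\bar M\Delta_s^{\rho'}|\big)$. ∎

Together with (2) and (3), these two lemmas already prove the inequality of Theorem 2 for $p=2$. For $p<2$, we need an $L^p$ version of the slack in (1). Put
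$$\gamma(a,b)=(a-b)^2(|a|+|b|)^{p-2},\qquad\gamma(0,0)=0.$$

**Lemma 7 (Dissipation in $L^p$).** *There is $\rho_*\in[1/2,1)$, depending only on $p$, with the following property. Let $P=I-M$ be psd and symmetric Markov, let $g\in L^p$, and put $\mathcal D_P(g)=\|g\|_p^p-\|Pg\|_p^p$. Then:*

*(a) $\int\gamma(g,Pg)\,d\mu\le C\,\mathcal D_P(g)$.*

*(b) $\|g-\rho^{-1}Mg\|_p^p\le\|g\|_p^p-\frac12\mathcal D_P(g)$ for all $\rho\in[\rho_*,1]$.*

*Also, (c) $\gamma(a,\mathbb EY)\le C\,\mathbb E\gamma(a,Y)$ for every $a\in\mathbb R$ and every random variable $Y$ with a finite $p$-th moment.*

The proof is elementary and appears in Appendix B.

### 3.1 Proof of Theorem 2

**Case 1: $1<p\le2$.** Normalize $\|f\|_p=1$ and set
$$J(\rho)=1+\big\|[(\Delta^\rho_t)_{t\le n}]_q\big\|_{\mathbb L^p}.$$
Each $I-M_t^\rho$ has norm at most 5 on $L^p$. So for fixed $n$, both $J(\rho)$ and $\|S_\rho\|_{\mathbb L^p}$ are bounded on $[1/2,1]$. We need bounds that do not depend on $n$.

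Let $\rho\in[\rho_*,1]$. Since $U_t$ is independent of $(M_t,\Delta_t^\rho)$, Lemma 7(b) gives
$$\mathbb E\|\Delta_{t+1}^\rho\|_p^p\le\mathbb E\|\Delta_t^\rho\|_p^p-\frac\rho2\,\mathbb E\,\mathcal D_{I-M_t}(\Delta_t^\rho).$$
Hence $\sum_t\mathbb E\,\mathcal D_{I-M_t}(\Delta_t^\rho)\le4$. Define
$$\Gamma=\sum_{t<n}\Big(\gamma\big(\Delta_t^\rho,(I-M_t)\Delta_t^\rho\big)+\gamma\big(\Delta_t^\rho,T\Delta_t^\rho\big)\Big).$$
Part (a) controls the first summand. Part (c), applied to the expectation over $M_t$, bounds the second by the first. Therefore $\mathbb E\int\Gamma\,d\mu\le C$.

Let $G=\max_{t\le n}|\Delta_t^\rho|$. Each term of $S_\rho^2$ has the form $d^2$ with $|d|\le S_\rho$. With $g=\Delta_t^\rho$, we have $d^2=\gamma(g,g-d)(|g|+|g-d|)^{2-p}$. Summing these identities gives
$$S_\rho^2\le(2G+S_\rho)^{2-p}\,\Gamma.$$
Raise this to the power $p/2$ and apply Hölder's inequality. Using (3), $J\ge1$ and $1-p/2\le1/2$, we get
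$$\|S_\rho\|_{\mathbb L^p}\le C\,\|2G+S_\rho\|_{\mathbb L^p}^{1-p/2}\le C\big(2J(\rho)+\|S_\rho\|_{\mathbb L^p}\big)^{1/2}.$$
Solving the quadratic inequality yields
$$\|S_\rho\|_{\mathbb L^p}\le C\,J(\rho)^{1/2}. \tag{5}$$

Lemmas 5 and 6, combined with (5), show that
$$J(\rho)\le\frac{C}{\rho-\rho'}\,J(\rho')^{1/2}\qquad\text{for }\rho_*\le\rho'<\rho\le1.$$
Take $\rho_k=\rho_*+(1-\rho_*)2^{-k}$. Then $J(\rho_k)\le C_12^kJ(\rho_{k+1})^{1/2}$ for a constant $C_1=C_1(p,q)$. Iterating,
$$J(1)\le J(\rho_m)^{2^{-m}}\prod_{k<m}(C_12^k)^{2^{-k}}.$$
Since $J$ is bounded, letting $m\to\infty$ gives $J(1)\le4C_1^2$. By (5), also $\|S_1\|_{\mathbb L^p}\le C$. Now (3) gives the required inequality up to time $n$, and monotone convergence removes the horizon.

**Case 2: $p>2$.** Put $q_0=2q/p>2$. Choose times $\tau_0\le\dots\le\tau_n$ in $\{0,\dots,n\}$ that attain $V_q(\Delta_t(x):t\le n)$, depending measurably on $x$ and on the operators. Freeze these times and consider the linear map
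$$f\mapsto(\Delta_{\tau_i}-\Delta_{\tau_{i-1}})_{i=1}^n.$$
By Case 1, it is bounded from $L^2$ to $\mathbb L^2(\ell^{q_0})$, uniformly in $n$ and in the frozen times. It has norm at most 2 from $L^\infty$ to $\mathbb L^\infty(\ell^\infty)$. The Riesz–Thorin theorem for mixed norms bounds it from $L^p$ to $\mathbb L^p(\ell^q)$. Let $n\to\infty$, and use $\sup_t|\Delta_t|\le|f|+V_q(\Delta)$.

**The limit.** In both cases the variation is finite almost everywhere, almost surely, so $\Delta_t$ has a pointwise limit $\Delta_\infty$. By the maximal inequality and dominated convergence, the convergence also holds in $\mathbb L^p$, and almost surely in $L^p$.

Suppose that $f\in L^2$. By (2), $\mathbb E\|\Delta_t\|_{\bar M}^2\to0$, so $\Delta_\infty\in\ker\bar M$ almost surely. If $h\in\ker\bar M$, then $M_th=0$ almost surely, and so $\langle h,\Delta_\infty\rangle=\langle h,f\rangle$. Applying this to a countable dense set of such $h$ gives $\Delta_\infty=\Pi f$. Both sides are contractions of $f$ from $L^p$ to $\mathbb L^p$, so the identity extends to $p<2$ by density. ∎

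### 3.2 Proof of Theorem 4

Take $p=2$, $n=w-u$ and $N_0=I-T^{2n}$. We first show that
$$\mathbb E\,\|V_q(\Delta_t:t\le n)\|_2^2\le C\,\|f\|_{N_0}^2. \tag{6}$$
By (3),
$$V_q(\Delta_t:t\le n)\le V_q(T^{2k}f:2k\le n)+[(\Delta_t-T^tf)_{t\le n}]_q+2S_1.$$
The last two terms obey the bound in (6), by (2) and by Lemma 6 with $\rho=1$ and $\rho'=3/4$.

For the first term, write $f=f'+f''$, where $f'$ is the spectral component of $f$ on which $\bar M\le1/n$. The contribution of $f'$ has $L^2$ norm at most $\sum_{t<n}\|T^t\bar Mf'\|_2\le n\|\bar Mf'\|_2$. That of $f''$ has norm at most $C\|f''\|_2$, by Lemma 5. Both are at most $C\|f\|_{N_0}$, because $1-(1-x)^{2n}\ge\frac12\min\{1,nx\}$ on $[0,1]$. This proves (6).

Applying (6) conditionally at time $u$, it remains to bound $\mathbb E\|\Delta_u\|_{N_0}^2$. Put $B=(I-T^2)/2$, so that $0\preceq B\preceq I/2$. For psd $N$ commuting with $T$,
$$\begin{aligned}\mathbb E[(I-M_t)N(I-M_t)]&=NT^2+\mathbb E[(M_t-\bar M)N(M_t-\bar M)]\\&\preceq NT^2+\|N\|(\bar M-\bar M^2)\\&\preceq N(I-2B)+\|N\|B.\end{aligned}$$
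Run recursion (1) from $N_0$, with $B$ in place of $\bar M$. Conditioning one step at a time gives $\mathbb E\|\Delta_u\|_{N_0}^2\le\|N_u\|\,\|f\|_2^2$. Each $N_t$ is psd, has norm at most 1, and equals $\psi_t(B)$, where
$$\psi_t(b)=\big(1-(1-2b)^n\big)(1-2b)^t+b\sum_{i=1}^t(1-2b)^{t-i}\|N_{i-1}\|.$$
For $t\ge1$, the first term is at most $(2bn)^{3/4}e^{-2bt}\le(n/t)^{3/4}$. For the second, we use the summation bound of Dereziński and Dong (2026a, Section 4 and Appendices D–E):
$$b\sum_{i=1}^t\frac{(1-2b)^{t-i}}{i^{3/4}}\le\frac{497}{500}\,t^{-3/4}\qquad\text{for all }t\ge1,\ b\in[0,1/2].$$

We claim that $\|N_t\|\le1000\,(n/(t+1))^{3/4}$. For $t<300$, the right side exceeds 1. For $t\ge300$, induction gives $\|N_t\|\le995\,(n/t)^{3/4}$, and $995(1+1/300)^{3/4}<1000$. This proves the claim. Combining it with $\|N_u\|\le1$ gives $\|N_u\|\le C(n/w)^{3/4}$. ∎

### 3.3 (Near-)Optimality of the Result

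**Proposition 8.** *Already for i.i.d. conditional expectations:*

*(i) almost everywhere convergence can fail for $p=1$;*

*(ii) the variation bound of Theorem 2 fails if $q\le2$ or $q<p$;*

*(iii) it can happen that, for almost every order, some $f\in L^2$ depending on that order has divergent iterates on a set of positive measure.*

*Proof.* (i) With two σ-fields, a random order produces an alternating sequence with repeated terms. So the counterexample of Ornstein (1968) applies.

(ii) Take $\mathcal F_1\supset\dots\supset\mathcal F_m$ with probabilities proportional to $\delta^i$. For small $\delta$, the indices first appear in increasing order with probability at least $1/2$. The iterates then run through the reversed martingale $(E_{\mathcal F_i}f)_i$. A bound with $q\le2$ would therefore give $\|V_2\|_p\le C\sqrt m$ for the $m$-step simple random walk. By Donsker's theorem and lower semicontinuity, Brownian motion would have finite 2-variation, which is false.

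For $q<p$, let $X=\{a,b,c\}$ have masses $\frac{1-\delta}2,\delta,\frac{1-\delta}2$, and let $f=\mathbf 1_{\{a\}}$. At each step, average over $\{a,b\}$ or over $\{b,c\}$ with equal probability. One step moves the values at $a$ and $c$ by at most $2\delta$. So during the first $\lfloor1/(8\delta)\rfloor$ steps, every switch of operator moves the value at $b$ by at least $1/2$. Hence $\mathbb E\|V_q\|_p^p$ is at least a constant times $\delta^{1-p/q}$, which is unbounded as $\delta\to0$.

(iii) On a Gaussian space, conditioning on a subspace acts on linear functions as orthogonal projection. For each $d$, choose a finite list of slowly turning lines in $\mathbb R^d$ that starts at the first coordinate axis and visits all the others. Make the consecutive angles so small that the product of their cosines is at least $1/2$. Conditioning the standard Gaussian coordinate $z_1$ successively on these lines gives a maximal function of at least $\frac12\max_{i\le d}|z_i|$.

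Choose $d_k$ so that $2^{-k-1}\max_{i\le d_k}|z_i|>k$ with probability at least $1/2$. Let $X$ be the product of infinitely many Gaussian copies of each $\mathbb R^{d_k}$. At each step, choose a uniform line from the list in every copy, independently, and condition on all the chosen lines.

Almost surely, for each $k$, some copy of $\mathbb R^{d_k}$ begins by following its list in order. Let $z^{(k)}$ be the first coordinate of that copy, and put $f=\sum_k2^{-k}z^{(k)}$. Under $\mu$, the iterates of the summands are independent and symmetric. Thus $\mu(\sup_t|\Delta_t|>k)$ is at least half the corresponding probability for the $k$-th summand, hence at least $1/4$. So the iterates are unbounded on a set of measure at least $1/4$. ∎

## 4 Proof of the Random Sign Bound

We combine two estimates. The first is a form of the type 2 property of variation spaces, due to Pisier and Xu (1987). We include a short direct proof.

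**Lemma 9.** *Let $2<r<q$. For finitely many real sequences $a^s$ of a common finite length,*
$$\mathbb E_\sigma\Big|\sum_s\sigma_sa^s\Big|_q^2\le C_{q,r}\sum_s|a^s|_r^2.$$

*Proof.* Put $w_s=|a^s|_r$, discard the zero sequences, and normalize $\sum_sw_s^2=1$. Set $a^s_{-1}=0$, and define
$$\kappa_s(t)=w_s^{-r}\,V_r(a^s_{-1},\dots,a^s_t)^r,\qquad\kappa(t)=\sum_sw_s^2\kappa_s(t).$$
These functions are nondecreasing and run from 0 to 1. For $u<t$, extending a partition shows that $|a_t^s-a_u^s|^r\le w_s^r(\kappa_s(t)-\kappa_s(u))$. By concavity of $y\mapsto y^{2/r}$,
$$\sum_s|a_t^s-a_u^s|^2\le(\kappa(t)-\kappa(u))^{2/r}.$$

Let $Z_t=\sum_s\sigma_sa_t^s$, and fix $k\ge2$ with $1/r-1/k>1/q$. Khintchine's inequality gives
$$(\mathbb E|Z_t-Z_u|^k)^{1/k}\le\sqrt k\,(\kappa(t)-\kappa(u))^{1/r}.$$
In particular, $Y_{\kappa(t)}=Z_t$ is well defined. Extend $Y$ to $[0,1]$ by linear interpolation. Then $(\mathbb E|Y_x-Y_y|^k)^{1/k}\le3\sqrt k\,|x-y|^{1/r}$ for all $x,y$.

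By Kolmogorov's continuity criterion, the $1/q$-Hölder seminorm $H$ of $Y$ satisfies $\mathbb EH^k\le C_{q,r}$. Along any partition the increments of $\kappa$ sum to at most 1, so $|Z|_q\le H$. ∎

The second estimate is a vector-valued variation bound for the mean operator. It follows the standard route through the dilation of Rota (1962). We use two classical facts about a finite martingale $m$, whose $L^p$ norm means that of its final term.

- **Lépingle's and Doob's inequalities** (Lépingle, 1976). If $m$ is real and $r>2$, then $\big\|\max_k|m_k|+V_r(m)\big\|_2\le C_r\|m\|_2$.
- **Gundy's decomposition** (Hytönen et al., 2016, Section 3.4). Let $m$ take values in a Banach space, and let $\lambda>0$. Then $m=g+b+h$ for martingales satisfying, with an absolute constant $C$,
$$\|g\|_2^2\le C\lambda\|m\|_1,\qquad\Pr(b\not\equiv0)\le\frac{C\|m\|_1}{\lambda},\qquad\Big\||h_0|+\sum_k|h_{k+1}-h_k|\Big\|_1\le C\|m\|_1.$$

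**Lemma 10.** *Let $T$ be symmetric Markov, $1<p\le2$ and $r>2$. For finitely many $v_s\in L^p$,*
$$\Big\|\Big(\sum_s\big|(T^{2k}v_s)_{k\le n}\big|_r^2\Big)^{1/2}\Big\|_p\le C_{p,r}\Big\|\Big(\sum_sv_s^2\Big)^{1/2}\Big\|_p.$$

*Proof.* For an $\ell^2$-valued martingale $m=(m^s)_s$, consider the sublinear expression
$$\mathcal V(m)=\Big(\sum_s\big(\max_k|m_k^s|+V_r(m^s)\big)^2\Big)^{1/2}.$$
Summing the first fact over $s$ gives $\|\mathcal V(m)\|_2\le C_r\|m\|_2$.

Now apply Gundy's decomposition. The $L^2$ bound handles $g$, and $\mathcal V(b)$ vanishes wherever $b\equiv0$. The triangle inequality gives $\mathcal V(h)\le2\big(|h_0|+\sum_k|h_{k+1}-h_k|\big)$. Hence $\Pr(\mathcal V(m)>\lambda)\le C_r\|m\|_1/\lambda$. By Marcinkiewicz interpolation,
$$\|\mathcal V(m)\|_p\le C_{p,r}\|m\|_p.$$
Since $\mathcal V$ is invariant under time reversal, this also holds for reversed martingales.

Let $(X_k)$ be the stationary Markov chain with transition operator $T$. By reversibility,
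$$m_k^s:=\mathbb E[v_s(X_0)\mid X_k,X_{k+1},\dots]=T^kv_s(X_k),\qquad\mathbb E[m_k^s\mid X_0]=T^{2k}v_s(X_0).$$
The sequence $m$ is a reversed martingale, and $|a|_r\le\max_k|a_k|+V_r(a)$. The claim follows from conditional Jensen's inequality given $X_0$. ∎

**Proof of Lemma 5.** The first assertion is Lemma 10, with $r=q$, applied to $f$ and to $Tf$.

For the second, fix $r=(2+q)/2$. Apply Lemma 9 to the even and odd subsequences at each point of $X$. Since $p\le2$, this gives
$$\mathbb E_\sigma\Big[\sum_s\sigma_s\Lambda_sv_s\Big]_q^p\le C\Big(\sum_s[\Lambda_sv_s]_r^2\Big)^{p/2}.$$
Initial zeros do not affect $|\cdot|_r$, so
$$[\Lambda_sv]_r\le\big|(T^{2k}v)_{k\le n}\big|_r+\big|(T^{2k}Tv)_{k\le n}\big|_r.$$
Integrate over $X$ and apply Lemma 10 to $(v_s)$ and to $(Tv_s)$. To finish, note that $(\sum_s(Tv_s)^2)^{1/2}\le T\big((\sum_sv_s^2)^{1/2}\big)$ and that $T$ contracts $L^p$. ∎

## 5 Conclusions

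We showed that i.i.d. products of conditional expectations converge almost everywhere on $L^p$ for every $p>1$, with maximal and variational bounds that do not depend on the family. The proof turns the stability margin of a stochastic contraction process into independence. We have not determined whether the variation bound holds at $q=p>2$, or whether convergence holds on $L\log L$.

## Appendix A. Additional Related Work

**Pointwise theorems.** Akcoglu and King (1996) constructed a divergent product from infinitely many σ-fields. Since deterministic operators are independent, their example shows that the common mean in Definition 1 cannot simply be dropped. Cohen, Cuny and Lin (2014) treat powers of convex combinations of products of conditional expectations. For finite families, this covers the mean $T^tf$ of our process, but not its trajectories. Variation bounds for powers of one operator are due to Jones and Reinhold (2001) and Le Merdy and Xu (2012).

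**Norm convergence in random order.** Kwapień and Mycielski (2001) studied random projections onto hyperplanes in Hilbert space. The last-iterate rate of Randomized Kaczmarz was improved to $O(1/t)$ by Dereziński and Dong (2026b), and Schliserman and Koren (2026) study smooth convex losses. These are norm bounds, and they do not control the supremum over time at a point. Whenever $\mathbb E\|\Delta_t\|_{\bar M}^2=O(\|f\|_2^2/t)$ is available, (6) and $N_0\preceq2n\bar M$ improve the exponent in Theorem 4 to 1.

**Origins of the techniques.** Decoupling by random selectors is classical (Bourgain and Tzafriri, 1987), and O'Donnell and Zhao (2016) study one-block decoupling for polynomials of bounded degree. Our iterates have unbounded degree in the $M_t$. The new point in Lemma 6 is that the cost of decoupling is absorbed into a relaxation parameter. The derivation of (5) adapts the square function argument of Stein (1970), and the iteration over $\rho$ is of the kind used in elliptic regularity theory.

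## Appendix B. Proof of Lemma 7

Write $a^{\langle\kappa\rangle}=|a|^\kappa\operatorname{sgn}a$, and let
$$\beta(a,b)=|b|^p-|a|^p-p\,a^{\langle p-1\rangle}(b-a).$$
We use the standard equivalences, with constants depending only on $p$,
$$\beta(a,b)\asymp\gamma(a,b)\asymp\big(a^{\langle p/2\rangle}-b^{\langle p/2\rangle}\big)^2. \tag{7}$$
Indeed, all three functions are continuous and homogeneous of degree $p$. On $|a|+|b|=1$ they vanish only at $a=b=\pm1/2$, and there they vanish to exactly second order. Since $\beta$ is convex in $b$, part (c) follows from (7) and Jensen's inequality.

**(a)** Let $h=Pg$, $F=g^{\langle p/2\rangle}$ and $H=h^{\langle p/2\rangle}$. Let $(X_0,X_1)$ be one stationary step of $P$. The linear term in $\beta(h(X_0),g(X_1))$ has conditional mean zero given $X_0$. Hence, by (7),
$$\mathcal D_P(g)=\mathbb E\,\beta(h(X_0),g(X_1))\ge c\,\mathbb E\big(F(X_1)-H(X_0)\big)^2.$$
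Since $0\preceq P\preceq I$, polarization gives $4\langle H,PF\rangle\le\|F+H\|_2^2$. Therefore
$$\mathbb E\big(F(X_1)-H(X_0)\big)^2=\|F\|_2^2+\|H\|_2^2-2\langle H,PF\rangle\ge\tfrac12\|F-H\|_2^2.$$
Another application of (7) proves (a).

**(b)** Write $\rho^{-1}=1+\eta$ with $0\le\eta\le1$, so that $g-\rho^{-1}Mg=h-\eta(g-h)$. By the definition of $\beta$,
$$|h-\eta(g-h)|^p=|h|^p-\eta\big(|g|^p-|h|^p\big)+\eta\,\beta(h,g)+\beta\big(h,h-\eta(g-h)\big).$$
By convexity, the last term is at most $\eta\,\beta(h,2h-g)$. Since $|h|+|g|\le3(|h|+|2h-g|)$, the equivalences (7) bound both $\beta(h,g)$ and $\beta(h,2h-g)$ by $C\gamma(g,h)$. Integrating and using (a), we obtain
$$\|g-\rho^{-1}Mg\|_p^p\le\|h\|_p^p+C\eta\,\mathcal D_P(g)=\|g\|_p^p-(1-C\eta)\,\mathcal D_P(g).$$
It remains to choose $\rho_*\in[1/2,1)$ with $C(\rho_*^{-1}-1)\le1/2$. ∎
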